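# Limits on the design of random event timing for linear dynamical systems with renewal transitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-triggered stochastic hybrid systems (TTSHS) combine a linear flow with resets at the epochs of a renewal process. For a given distribution of the inter-event time, Soltani and Singh test the stability of second-order moments through a spectral radius $R$. They also observe that random timing can lower the noise in a gene product. We ask how much can be gained by choosing the distribution, and whether the gain can be detected.

In dimension $n$, random timing lowers $R$ below its best periodic value by a factor of at most $n$. This factor is exact for timer-dependent systems, and exact within a factor of two for time-invariant ones. Our main result is a matching lower bound for algorithms. For an absolute constant $\kappa>0$ and every sufficiently large fixed $n$, it is undecidable whether periodic timing is exactly optimal or some distribution improves on it by a factor $\kappa n$. This holds for time-invariant systems with rational entries, even when an optimal period is given.

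Two further questions are undecidable in every sufficiently large fixed dimension. One is whether $R<1$ for every distribution. The other is whether, at a fixed mean inter-event time, periodic timing minimizes the steady-state noise of an output or random timing reduces it by a factor exponential in $n$. The constructions use flows that are not Hurwitz. For a single stable gene product, in contrast, we give the exact threshold above which random timing helps.

## 1. Introduction

We consider linear systems whose state is reset at random times, with independent and identically distributed (iid) intervals between resets. Such TTSHS describe control loops closed over unreliable networks and molecular levels in dividing cells. When the interval distribution is given, their moments are well understood: there are stability tests [2, 3], and Soltani and Singh [1] obtained exact steady-state formulas.

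One finding of [1] is that timing randomness can be useful. If partitioning errors are large, more variable cell-cycle times give a less variable gene product (see also [4, 5]). In other models, randomization can stabilize an unstable system [6, 7]. It is therefore natural to extend the analysis of [1] from one distribution to all of them. We determine how far such an extension can go:

- Random timing improves the per-event growth factor of second moments by at most the dimension $n$, relative to the best periodic timer. The order $n$ is attained (Theorems 3.1 and 5.1).
- For large $n$, no algorithm approximates the optimal growth factor within a factor $\kappa n$. Up to a constant, the best periodic value is as good an estimate as any algorithm can supply (Theorem 3.2).
- For large $n$, no decidable criterion characterizes stability under every distribution (Theorem 3.4).
- For large $n$, no decidable criterion tells when randomizing the timing at a fixed mean reduces noise (Theorem 4.2).

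Undecidability is known for products of matrices taken in arbitrary order [8, 9] and for continuous-time switched systems [10]. Those results do not transfer to iid timing. For iid products drawn from a finite set of rational matrices, mean-square stability is a semialgebraic condition on the probabilities. Its existence and its universality are then decidable by Tarski's theorem.

The closest work to ours is [11], which encodes Hilbert's tenth problem in equations between products of matrix exponentials. There, each duration is chosen separately. Here all durations are drawn from one distribution, and we need a gap that grows linearly with the dimension. We use Richardson's device [12] for forcing real variables towards integers, and Shamir's polynomial secret sharing [13] for spreading a Diophantine solution over the support of the distribution. To our knowledge, no earlier undecidability or inapproximability result concerns the choice of a renewal distribution.

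*Notation*: Expectations are written $\langle\cdot\rangle$, and steady-state values carry an overline. Random variables are bold. The spectral radius is $\rho$, the Kronecker product is $\otimes$, the Frobenius norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. For a function $F$ of several times, $\langle F\rangle$ is its expectation at iid arguments.

## 2. Linear time-invariant TTSHS

We use the model of [1]. Between events the state $\boldsymbol x\in\mathbb R^n$ obeys

$$\frac{d\boldsymbol x}{dt}=\hat a+A\boldsymbol x .$$

Events occur at times $\boldsymbol t_s$. The intervals $\boldsymbol\tau_s=\boldsymbol t_s-\boldsymbol t_{s-1}$ are iid with a distribution $\mu$ on $(0,\infty)$ of finite mean, called the *timing law*. Given $\boldsymbol x(\boldsymbol t_s^-)=x$, the state after the event has mean and covariance

$$Jx+\hat r,\qquad Qxx^\top Q^\top+Bx\hat c^\top+\hat cx^\top B^\top+D .$$

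As in [1], steady-state moments are obtained by propagating the limiting post-event moments along the flow and averaging over the stationary timer density $\Pr(\boldsymbol\tau_s>t)/\langle\boldsymbol\tau_s\rangle$.

Define

$$R(\mu)=\rho\Big((J\otimes J+Q\otimes Q)\big\langle e^{A\boldsymbol\tau_s}\otimes e^{A\boldsymbol\tau_s}\big\rangle\Big),\tag{2.1}$$

with $R(\mu)=\infty$ if the expectation does not exist. This is the factor by which second moments of the homogeneous system grow per event. The eigenvalue condition of [1, Theorem 3.4] is $R(\mu)<1$, and we call such a law *stabilizing*.

Write $R(T)$ for the value under periodic timing with period $T$, and put

$$R_{\rm per}=\inf_{T>0}R(T),\qquad R_{\rm opt}=\inf_\mu R(\mu).$$

A law is *smooth* if it has a continuous positive density, as required in [1], and finite moments of all orders. Our lower bounds cover all laws, and the improving laws can be taken smooth.

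## 3. Statistical analysis over all timing laws

This section places no constraint on the mean of $\boldsymbol\tau_s$. Proofs are in the appendices.

### 3.1. The gain from random timing

**Theorem 3.1.** *Every TTSHS of dimension $n$ satisfies*

$$R_{\rm per}/n\le R_{\rm opt}\le R_{\rm per}.$$

*For every $n$ and $\varepsilon>0$ there is a TTSHS with $Q=0$, $J$ entrywise nonnegative and $A$ nonnegative off the diagonal, such that $R_{\rm per}>0$ and $R_{\rm per}\ge(\lceil n/2\rceil-\varepsilon)R_{\rm opt}$.*

The bound is a short consequence of the Lyapunov characterization of (2.1). It says that $R_{\rm per}$ approximates $R_{\rm opt}$ within a factor $n$. Our main theorem shows that no algorithm improves the order of this approximation.

### 3.2. The gain cannot be detected

**Theorem 3.2.** *There are absolute constants $\kappa>0$ and $n_0\ge2/\kappa$ with the following property. Fix $n\ge n_0$. Consider TTSHS with $A,J\in\mathbb Q^{n\times n}$ and $Q=0$, for which $R_{\rm per}=R(\pi)=1$ and one of the following holds:*

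*(a) $R(\mu)\ge1$ for every timing law;*

*(b) $R(\mu)\le 1/(\kappa n)$ for some smooth timing law.*

*No algorithm decides, from $A$ and $J$, which of the two holds.*

In case (a), randomness is useless. In case (b), it achieves a constant fraction of the largest gain allowed by Theorem 3.1.

**Corollary 3.3.** *Fix $n\ge n_0$. For TTSHS with rational entries:*

1. *No algorithm always returns a rational number in $[R_{\rm opt},\kappa nR_{\rm opt})$, even on inputs for which $R_{\rm per}=1$ and an optimal period is known.*
2. *The existence of a stabilizing timing law is undecidable, even when no periodic timer is stabilizing.*
3. *No algorithm computes a time $T_{\max}$ such that, whenever (b) holds, some law supported in $[0,T_{\max}]$ has $R(\mu)\le1/2$.*

The construction has $k$ diagonal blocks, with $k$ proportional to $n$. Each block responds to intervals carrying one of $k$ labels, which are read from the phases of oscillators. Spreading the probability over many labels lowers the growth factor of these blocks to order $1/k$. A further block is unstable unless the spread law encodes a solution of a Diophantine equation.

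The main obstacle is that discarding half the mass of a law at most doubles $R$. No particular label can therefore be required to appear. We make each interval carry one value of a polynomial whose coefficients are the solution. Any sufficiently large set of labels then reveals the solution by interpolation.

### 3.3. Stability under every timing law

Remark 1 of [1] proposes a sufficient condition for the moments to exist whatever the timing law. No decidable condition of this kind can be both necessary and sufficient.

**Theorem 3.4.** *Fix a sufficiently large $n$. Consider TTSHS with $A,J\in\mathbb Q^{n\times n}$ and $Q=0$, such that $e^{At}$ is bounded on $t\ge0$ and $R(T)<1$ for every $T>0$. No algorithm distinguishes those with $R(\mu)<1$ for every timing law from those with $R(\mu)>1$ for some smooth timing law.*

## 4. Noise reduction by random timing

We now fix the mean inter-event time and study the steady-state squared coefficient of variation $CV^2$.

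### 4.1. A single stable gene product

Let a protein be synthesized at a constant rate and not degraded. At division, a level $x$ is replaced by a level of mean $x/2$ and variance $bx$. Put

$$\bar b=b/\overline{\langle\boldsymbol x\rangle},\qquad v=\frac{\langle\boldsymbol\tau_s^2\rangle}{\langle\boldsymbol\tau_s\rangle^2}-1,\qquad m_3=\frac{\langle\boldsymbol\tau_s^3\rangle}{\langle\boldsymbol\tau_s\rangle^3}.$$

The formula for the total noise in [1, Section 4.3] and [4] can be written as

$$CV^2=\frac{4m_3-3-2v-3v^2}{3(3+v)^2}+\frac{16\bar b}{3(3+v)} .\tag{4.1}$$

In this scalar example the optimization over timing laws is elementary.

**Proposition 4.1.** *Fix the mean cell-cycle time and $\bar b$. Over timing laws with a finite third moment,*

$$\inf_\mu CV^2=\min\Big\{\frac1{27}+\frac{16\bar b}{9},\ \frac13\Big\}.$$

*Some random timing gives less noise than periodic timing if and only if $\bar b>1/6$.*

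For binomial partitioning, $b=1/4$, so the threshold requires a mean level below $3/2$ molecules.

### 4.2. Reset noise set by a linear regulator

Let a scalar $\boldsymbol y$ relax to a set point and receive zero-mean noise at each event:

$$\frac{d\boldsymbol y}{dt}=1-\boldsymbol y,\qquad \langle\boldsymbol y(\boldsymbol t_s^+)\rangle=\boldsymbol y(\boldsymbol t_s^-),\qquad \operatorname{Var}\boldsymbol y(\boldsymbol t_s^+)=\hat b^\top\boldsymbol z(\boldsymbol t_s^-).\tag{4.2}$$

The mean and variance are conditional on the state before the event. The regulator $\boldsymbol z\in\mathbb R^{n-1}$ has a linear flow and deterministic affine resets. It starts at zero and satisfies $\hat b^\top\boldsymbol z(\boldsymbol t_s^-)\ge0$.

This is a TTSHS, with $\hat c$ the first unit vector and $B=\frac12\hat c\,(0,\hat b^\top)$. The regulator is a general linear system and need not be a reaction network.

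**Theorem 4.2.** *There is an absolute constant $\kappa'>0$ such that the following holds for every sufficiently large fixed $n$. Consider systems (4.2) with rational entries whose output noise is finite under every law with finite moments of all orders. Let $CV^2_{\rm per}>0$ be the noise of $\boldsymbol y$ under period $\pi$. No algorithm distinguishes the following two cases:*

*(a) every timing law with mean $\pi$ has $CV^2\ge CV^2_{\rm per}$;*

*(b) some smooth timing law with mean $\pi$ has $CV^2\le2^{-\kappa'n}CV^2_{\rm per}$.*

The effect discovered in [1] can thus be exponentially large in the dimension, while its presence is undecidable.

## 5. Linear timer-dependent TTSHS

Following [1, Section 5], let $A$, $J$ and $Q$ depend on the timer. We take this dependence to be continuous, and write $\Phi(\tau)$ for the transition matrix over $[0,\tau]$. Then (2.1) becomes

$$R(\mu)=\rho\Big(\big\langle\big(J(\boldsymbol\tau_s)\otimes J(\boldsymbol\tau_s)+Q(\boldsymbol\tau_s)\otimes Q(\boldsymbol\tau_s)\big)\big(\Phi(\boldsymbol\tau_s)\otimes\Phi(\boldsymbol\tau_s)\big)\big\rangle\Big).$$

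**Theorem 5.1.** *Every timer-dependent TTSHS of dimension $n$ satisfies $\langle R(\boldsymbol\tau_s)\rangle\le nR(\mu)$ for every timing law $\mu$. In particular, $R_{\rm per}\le nR_{\rm opt}$. For every $n$ there is such a system with $R_{\rm per}=1$ and $R_{\rm opt}=1/n$.*

The undecidability results also apply to this class, since it contains the time-invariant systems.

## 6. Conclusion

The formulas of [1] evaluate any one timing law exactly. In large dimension, they cannot be turned into a general procedure for choosing a law or for certifying all laws. Random timing improves the growth factor by at most $n$, and a gain of order $n$ can be undetectable.

The constants in our undecidability theorems come from a universal Diophantine equation, and we have not optimized them. Our results do not cover small dimensions or Hurwitz matrices $A$. The exact largest gain for time-invariant systems, which lies between $\lceil n/2\rceil$ and $n$, also remains open.

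## Appendix A. Proof of Theorems 3.1 and 5.1

### A.1. Two standard facts

*Growth formula.* With $\Phi,J,Q$ evaluated at $\tau$, let

$$\mathcal L_\tau(X)=\Phi^\top(J^\top XJ+Q^\top XQ)\Phi,\qquad \mathcal L=\langle\mathcal L_{\boldsymbol\tau_s}\rangle .$$

These maps preserve $\preceq$. The matrix of $\mathcal L$ is the transpose of the matrix defining $R(\mu)$.

The $s$th power of the latter matrix is $\sum\langle\Pi\otimes\Pi\rangle$, where $\Pi$ runs over products of $s$ independent factors, each of the form $J\Phi$ or $Q\Phi$. Its entries are bounded by $\sum\langle\|\Pi\|^2\rangle=\operatorname{tr}\mathcal L^s(I)$, and this trace is itself a sum of entries. Gelfand's formula gives

$$R(\mu)=\lim_{s\to\infty}\big(\operatorname{tr}\mathcal L^s(I)\big)^{1/s}.\tag{A.1}$$

In particular, $R$ of a block-diagonal system is the maximum over its blocks.

*Smoothing.* Let $\boldsymbol\tau$ have finite support in $[0,\infty)$, and let $\boldsymbol\xi$ be an independent standard normal variable. The law of $|\boldsymbol\tau+\epsilon\boldsymbol\xi|$ is smooth. As $\epsilon\to0$, expectations of continuous functions of at most exponential growth converge to their values under $\boldsymbol\tau$. If $\langle\boldsymbol\tau\rangle>0$, this remains true after rescaling to restore the mean. Since $\rho$ is continuous, (2.1) converges as well.

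### A.2. The upper bound

Assume $R(\mu)<\infty$ and take $\sigma>R(\mu)$. The matrix $X=\sum_{s\ge0}\sigma^{-s}\mathcal L^s(I)$ satisfies

$$X\succeq I,\qquad \mathcal L(X)=\sigma(X-I)\preceq\sigma X .$$

Put $\psi(T)=\operatorname{tr}\big(X^{-1/2}\mathcal L_T(X)X^{-1/2}\big)$. The largest eigenvalue of a positive semidefinite matrix is at most its trace, so $\mathcal L_T(X)\preceq\psi(T)X$. Iterating gives $\mathcal L_T^s(I)\preceq\psi(T)^sX$, and (A.1) gives $R(T)\le\psi(T)$. Therefore

$$\langle R(\boldsymbol\tau_s)\rangle\le\langle\psi(\boldsymbol\tau_s)\rangle=\operatorname{tr}\big(X^{-1/2}\mathcal L(X)X^{-1/2}\big)\le n\sigma .$$

Let $\sigma\downarrow R(\mu)$. The inequality $R_{\rm opt}\le R_{\rm per}$ holds because point masses are timing laws.

### A.3. Examples

*Timer-dependent case.* Choose continuous functions $f_1,\dots,f_n$ with values in $[0,1]$, such that $\max_jf_j\equiv1$ and $f_j(i)=\delta_{ij}$ for $i=1,\dots,n$. Take $A=Q=0$ and $J(\tau)=\operatorname{diag}(f_j(\tau))$. Then $R(T)=1$ for all $T$. The uniform law on $\{1,\dots,n\}$ has $R=1/n$.

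*Time-invariant case.* For $n\le2$ take $A=0$ and $J=I$. Otherwise let $k=\lceil n/2\rceil$ and let $\eta$ be large. Set

$$\alpha_j=\eta^{-3j-2}\ \ (j<k),\qquad \alpha_k=0,\qquad \beta_j=\eta^{-3j+2}.$$

The first block is scalar, with $A=-\alpha_1$ and $J=1$. For $2\le j\le k$ use the block

$$A=\begin{pmatrix}-\beta_j&0\\ \beta_j-\alpha_j&-\alpha_j\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\0&0\end{pmatrix}.$$

The total dimension is $2k-1$. Add a zero block if $n$ is even.

In each interval, the first coordinate of block $j$ is multiplied by $f_j(\tau)$, where $f_1=e^{-\alpha_1\tau}$ and $f_j=e^{-\alpha_j\tau}-e^{-\beta_j\tau}$ for $j\ge2$. Hence $R(\mu)=\max_j\langle f_j^2\rangle$.

On $[\eta^{3j-3/2},\eta^{3j+3/2}]$ we have $f_j\ge e^{-\eta^{-1/2}}-e^{-\eta^{1/2}}$. This bound extends down to $0$ for $j=1$ and up to $\infty$ for $j=k$. Thus $R_{\rm per}\to1$ as $\eta\to\infty$.

For $i\ne j$ we have $0\le f_j(\eta^{3i})\le\max\{e^{-\eta},\eta^{-1}\}=\eta^{-1}$. The uniform law on $\{\eta^3,\dots,\eta^{3k}\}$ therefore has $R\le1/k+\eta^{-2}$. ∎

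## Appendix B. Realizing a kernel by a TTSHS

Let $\varphi(\tau)=e^{A_0\tau}\varphi_0$, with $A_0\in\mathbb Q^{N_0\times N_0}$ and $\varphi_0\in\mathbb Q^{N_0}$. A *kernel* of length $\ell$, width $W$ and order $N_0$ is a function

$$F(\tau_1,\dots,\tau_\ell)=\sum_{a=1}^W\prod_{i=1}^\ell u_{a,i}(\tau_i),\qquad u_{a,i}=c_{a,i}^\top\varphi,\quad c_{a,i}\in\mathbb Q^{N_0}.$$

Its *size* is $\ell WN_0$.

Take finitely many rational pairs $(\sigma,\omega)$ and an integer $p_{\max}$. The functions $\tau^pe^{\sigma\tau}\cos\omega\tau$ and $\tau^pe^{\sigma\tau}\sin\omega\tau$, $0\le p\le p_{\max}$, form such a vector $\varphi$. Indeed, their derivatives are rational combinations of them, and their values at $0$ are $0$ or $1$.

**Lemma B.1.** *From a kernel one can compute rational matrices $A,J$, of dimension equal to its size, such that with $Q=0$*

$$R(\mu)=\langle F^2\rangle^{1/\ell}$$

*whenever the expectation in (2.1) exists. The matrix $A$ is block diagonal with blocks $A_0$.*

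*Proof.* Use state blocks $\xi_{a,i}\in\mathbb R^{N_0}$ with flow $\dot\xi_{a,i}=A_0\xi_{a,i}$ and resets

$$\xi_{a,i+1}^+=\varphi_0\,c_{a,i}^\top\xi_{a,i}^-\quad(i<\ell),\qquad \xi_{a,1}^+=\varphi_0\sum_{a'}c_{a',\ell}^\top\xi_{a',\ell}^- .\tag{B.1}$$

After one event, each block has the form $\zeta_{a,i}\varphi_0$ for a scalar amplitude $\zeta_{a,i}$. An interval of length $\tau$ followed by a reset updates these amplitudes by

$$\zeta_{a,i+1}\leftarrow u_{a,i}(\tau)\zeta_{a,i},\qquad \zeta_{a,1}\leftarrow\sum_{a'}u_{a',\ell}(\tau)\zeta_{a',\ell}.$$

The configuration with every $\zeta_{a,1}=1$ and all other amplitudes zero returns after $\ell$ events, multiplied by $F$. By independence and (A.1), $R\ge\langle F^2\rangle^{1/\ell}$.

Conversely, an amplitude starting at any stage reaches a multiple of this configuration within $\ell$ events. It then acquires one independent factor $F$ every $\ell$ events, and fewer than $\ell$ further factors $u_{a,i}$ at the end. The boundedly many initial and final factors are square integrable and involve other intervals. So (A.1) gives the reverse inequality. ∎

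## Appendix C. Encoding a Diophantine equation in the timing law

### C.1. The source problem

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], there are constants $r,d\ge1$ such that no algorithm decides whether an integer polynomial in $r$ variables, of degree at most $d$, has an integer zero. Fix these constants, and put

$$m=r+1,\qquad \lambda=2(m+1).$$

For an integer $k\ge\max\{m,3\}$, choose distinct primes $p_1,\dots,p_k>k$, and set

$$N=\prod_jp_j,\qquad N_j=N/p_j,\qquad \Delta=\prod_{1\le i<j\le k}(j-i),\qquad M=N\Delta .$$

By the Chinese remainder theorem there is $c\in\{1,\dots,N\}$ with

$$cN_j\equiv(p_j-1)/2\pmod{p_j}\qquad(j=1,\dots,k).\tag{C.1}$$

Let $P$ be an integer polynomial in $r$ variables of degree at most $d$. Call it *solvable* if it has a zero in $\mathbb Z_{\ge0}^r$. Call it *strongly unsolvable* if it has no zero in $(M^{-1}\mathbb Z)^r$.

**Lemma C.1.** *For each fixed $k$, no algorithm distinguishes solvable from strongly unsolvable polynomials.*

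*Proof.* Given a polynomial $U$, form the finitely many polynomials

$$P(x)=U\big(\pm(e_1+Mx_1),\dots,\pm(e_r+Mx_r)\big),\qquad e_i\in\{0,\dots,M-1\}.$$

If $U$ has an integer zero, one of them is solvable. Otherwise all of them are strongly unsolvable.

Run the supposed algorithm on all of them in parallel. Stop when one run answers "solvable" or all runs answer "strongly unsolvable". This decides whether $U$ has an integer zero, a contradiction. ∎

### C.2. A decoding polynomial

For labels $j=(j_1,\dots,j_m)\in\{1,\dots,k\}^m$ and $t\in\mathbb R^m$, let $V$ be the Vandermonde matrix with rows $(1,j_i,\dots,j_i^r)$. Put

$$\delta=\det V,\qquad z=(z_0,\dots,z_r)^\top=\operatorname{adj}(V)\,t .$$

If the labels are distinct, $\delta$ divides $\Delta$. Otherwise $\delta=0$. Let

$$H(z)=z_0^d\,P\Big(\frac{cz_1}{Nz_0},\dots,\frac{cz_r}{Nz_0}\Big),$$

which is a homogeneous polynomial of degree $d$ with rational coefficients. Choose a rational number $\tilde\pi$ with

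$$2^{m+1}M^{2d}c^2\Delta^2(\pi-\tilde\pi)^2\le k^{-m},\tag{C.2}$$

and set

$$E(j,t)=2^{m+1}M^{2d}\big[H(z)^2+(z_0-c\tilde\pi\delta)^2\big].$$

For each $j$, this is a polynomial in $t$ of degree at most $2d$. From its coefficients we can compute an integer $\Lambda$ such that, for all $j$,

$$|E(j,t)-E(j,t')|\le\Lambda(1+|t|^2)^d|t-t'|\quad\text{whenever }\max_i|t_i-t_i'|\le2 .\tag{C.3}$$

Finally, with $L=3\Lambda^2+2^{m+2}kN^4$, define

$$\Psi(j,t)=E(j,t)+L(1+|t|^2)^{2d}\sum_{i=1}^m\sin^2t_i\ \ge0 .$$

**Lemma C.2.**

1. *If $P$ is strongly unsolvable, then $\Psi(j,t)\ge2^m$ for all distinct labels and all $t\in\mathbb R^m$.*
2. *Suppose $P(x)=0$ with $x\in\mathbb Z_{\ge0}^r$, and let $q(y)=c+N\sum_{l=1}^rx_ly^l$. Then $\Psi\big(j,(\pi q(j_i))_i\big)\le k^{-m}$ for all labels, distinct or not.*

*Proof.* (1) First let $t=\pi u$ with $u\in\mathbb Z^m$, and put $(q_0,\dots,q_r)^\top=V^{-1}u$. Each $\delta q_l$ is an integer, and $z_l=\pi\delta q_l$.

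If $q_0\ne c$, then $|z_0-c\pi\delta|\ge\pi$. Since (C.2) gives $c\Delta|\pi-\tilde\pi|\le1$, we get $|z_0-c\tilde\pi\delta|\ge1$.

If $q_0=c$, then $H(z)=(\pi\delta c)^dP(q_1/N,\dots,q_r/N)$. The argument of $P$ lies in $(M^{-1}\mathbb Z)^r$, so the value of $P$ is a nonzero multiple of $M^{-d}$. Hence $|H(z)|\ge M^{-d}$.

In both cases $E(j,t)\ge2^{m+1}$.

For general $t$, let $t'$ be a nearest point of $\pi\mathbb Z^m$. Then $|t-t'|^2\le3\sum_i\sin^2t_i$. If $E(j,t)\ge2^m$, we are done. Otherwise the left side of (C.3) exceeds $2^m$, and squaring gives

$$3\Lambda^2(1+|t|^2)^{2d}\sum_i\sin^2t_i>4^m .$$

So the second term of $\Psi$ exceeds $2^m$.

(2) Here $t=\pi V\hat q$ with $\hat q=(c,Nx_1,\dots,Nx_r)^\top$. Thus $z=\pi\delta\hat q$, also when $\delta=0$. It follows that

$$H(z)=(\pi\delta c)^dP(x)=0,\qquad z_0-c\tilde\pi\delta=c\delta(\pi-\tilde\pi).$$

All the sines vanish, and (C.2) gives the bound. ∎

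### C.3. The kernels

Define

$$g_0(\tau)=\sin^2\frac\tau2,\qquad g_j(\tau)=\cos^2\frac\tau2\,\sin^2\frac{\tau}{2p_j}\quad(1\le j\le k),\qquad w=1-\sum_{j=0}^kg_j ,$$

and the nonnegative functions

$$S(\tau_1,\tau_2)=g_0(\tau_1)\big[1+\lambda(1-g_0(\tau_2))\big],$$

$$C(\tau_1,\dots,\tau_m)=\sum_{j\in\{1,\dots,k\}^m}\ \prod_{i=1}^mg_{j_i}(\tau_i)\ \Psi\Big(j,\Big(\frac{\tau_i}{2N_{j_i}}\Big)_i\Big).$$

Although $C$ has $k^m$ summands, it is a kernel of size $O(k)$. To see this, view $\Psi$ as a rational polynomial in the $3m$ quantities $j_i$, $t_i$ and $\sin^2t_i$. Its degree is bounded in terms of $m$ and $d$, so it has at most $W_0$ monomials, for an absolute constant $W_0$.

For each monomial, the sum over $j$ factorizes into $m$ functions of the form

$$\sum_{j=1}^kj^a\Big(\frac{\tau}{2N_j}\Big)^pg_j(\tau)\sin^{2e}\frac{\tau}{2N_j},\qquad p\le4d,\quad e\in\{0,1\}.$$

The frequencies in the $j$th summand lie in $\{0,\pm1\}+\{0,\pm1/p_j\}+\{0,\pm1/N_j\}$. At most 14 of them are nonnegative. Hence $C$ has width at most $W_0$ and order at most $28(4d+1)k$.

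Each $g_j$ has size at most $9$, $w$ has size at most $9k$, and $S$ has size $6$.

**Lemma C.3.**

1. *When all arguments equal $\pi$, we have $S=1$ and $w=g_1=\dots=g_k=C=0$.*
2. *Let $\mu$ be a probability distribution on $[0,\infty)$ with*
$$\langle S\rangle<1,\qquad|\langle w\rangle|<1/\lambda,\qquad\langle g_j\rangle<1/\lambda\quad(1\le j\le k).$$
*If $P$ is strongly unsolvable, or if $\mu$ is a point mass, then $\langle C\rangle\ge1$.*
3. *If $P$ is solvable, there are times $T_1,\dots,T_k\ge2\pi$ whose uniform law $\mu_*$ satisfies $\langle g_j^2\rangle\le\langle g_j\rangle\le1/k$ for $1\le j\le k$. Under $\mu_*$, almost surely $S=0$, $|w|\le1/k$ and $C\le k^{-m}$.*

*Proof.* Part 1 is immediate.

(2) Write $\gamma_j=\langle g_j\rangle$. We have $\langle S\rangle=1+(1-\gamma_0)(\lambda\gamma_0-1)$, so $\gamma_0<1/\lambda$. Hence

$$\sum_{j=1}^k\gamma_j=1-\gamma_0-\langle w\rangle>1-\frac2\lambda .$$

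Choosing distinct labels one at a time, and using $\gamma_j<1/\lambda$, gives

$$\sum_{j\ \text{distinct}}\ \prod_{i=1}^m\gamma_{j_i}\ge\Big(1-\frac{m+1}{\lambda}\Big)^m=2^{-m}.\tag{C.4}$$

If $P$ is strongly unsolvable, Lemma C.2(1) and (C.4) give $\langle C\rangle\ge1$.

Now let $\mu$ be the point mass at $T$, and put $\theta=T/(2N)$. Some $l\ge1$ has $g_l(T)\ge1/(2k)$. Using $|\sin a\theta|\le|a||\sin\theta|$ for integers $a$,

$$\frac1{2k}\le\sin^2(N_l\theta)\le N^2\sin^2\theta .$$

For distinct labels $j_1,j_2$, write $ap_{j_1}+a'p_{j_2}=1$ with integers $|a|,|a'|\le N$. Then

$$\sin^2\theta\le2N^2\big(\sin^2p_{j_1}\theta+\sin^2p_{j_2}\theta\big).$$

The arguments of $\Psi$ in $C(T,\dots,T)$ are $t_i=p_{j_i}\theta$. So for distinct labels, $\sum_i\sin^2t_i\ge1/(4kN^4)$, and the choice of $L$ gives $\Psi\ge2^m$. Again (C.4) gives $\langle C\rangle\ge1$.

(3) Take $q$ from Lemma C.2(2), and put $T_j=2\pi N_jq(j)\ge2\pi$. Then $g_0(T_j)=0$. For $i\ne j$ the prime $p_i$ divides $N_j$, so $g_i(T_j)=0$.

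Since $q(j)\equiv c\pmod{p_j}$, (C.1) gives $g_j(T_j)=\cos^2(\pi/(2p_j))$. Consequently

$$w(T_j)=\sin^2\frac{\pi}{2p_j}\le\frac1k .$$

In $C(T_{j_1},\dots,T_{j_m})$ only the summand with labels $(j_1,\dots,j_m)$ can be nonzero. Its arguments are $t_i=\pi q(j_i)$, so Lemma C.2(2) bounds it by $k^{-m}$. ∎

## Appendix D. Proof of Theorem 3.2 and Corollary 3.3

Apply Lemma B.1 to the kernels $\lambda g_1,\dots,\lambda g_k$, $\lambda w$, $S$ and $C$, and take the direct sum of the resulting systems. Its dimension is at most $c_1k$ for an absolute constant $c_1$. Given a large $n$, take $k=\lfloor n/c_1\rfloor\ge n/(2c_1)$ and pad with zero blocks.

The matrices are rational and computable from $P$. Whenever $R(\mu)$ is finite,

$$R(\mu)=\max\Big\{\max_{1\le j\le k}\lambda^2\langle g_j^2\rangle,\ \lambda^2\langle w^2\rangle,\ \langle S^2\rangle^{1/2},\ \langle C^2\rangle^{1/m}\Big\}.\tag{D.1}$$

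Suppose $R(\mu)<1$. By Cauchy–Schwarz, the hypotheses of Lemma C.3(2) hold and $\langle C\rangle<1$. This is impossible if $\mu$ is a point mass or if $P$ is strongly unsolvable.

Thus $R(T)\ge1$ for every $T$, whatever $P$ is. Lemma C.3(1) gives $R(\pi)=1$, so $R_{\rm per}=R(\pi)=1$. Moreover, case (a) holds whenever $P$ is strongly unsolvable.

If $P$ is solvable, Lemma C.3(3) and (D.1) give $R(\mu_*)\le\lambda^2/k$. Smoothing gives a smooth law with

$$R\le2\lambda^2/k\le4\lambda^2c_1/n .$$

This is case (b), with $\kappa=1/(4\lambda^2c_1)$. Lemma C.1 now proves Theorem 3.2. ∎

Each algorithm excluded in Corollary 3.3 would distinguish (a) from (b).

For part 1, the returned number would be at least $1$ in case (a), and less than $1$ in case (b). For part 2, a stabilizing law exists exactly in case (b).

For part 3, consider laws supported in $[0,T_{\max}]$. The matrix in (2.1) then ranges over the convex hull of a computable compact curve. The spectral radius is effectively uniformly continuous on bounded sets, so its minimum over this hull can be computed to any accuracy. The minimum would be at least $1$ in case (a), and at most $1/2$ in case (b). ∎

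## Appendix E. Proof of Theorem 3.4

Fix $k=8\lambda^2$ and define

$$G(\tau_1,\dots,\tau_m)=S(\tau_1,\tau_2)+\lambda^2w(\tau_1)^2+\lambda^2\sum_{j=1}^kg_j(\tau_1)g_j(\tau_2)+C(\tau_1,\dots,\tau_m).$$

This is a nonnegative kernel whose size is bounded by an absolute constant. It has three properties.

- **(G1)** $G(\pi,\dots,\pi)=1$.
- **(G2)** $\langle G\rangle\ge1$ under every point mass. If $P$ is strongly unsolvable, this holds under every probability distribution on $[0,\infty)$.
- **(G3)** If $P$ is solvable, then $\langle G\rangle\le1/4$ under $\mu_*$.

Property (G1) is Lemma C.3(1). For (G2), the expectation of the third term is $\lambda^2\sum_j\langle g_j\rangle^2$. So $\langle G\rangle<1$ would imply the hypotheses of Lemma C.3(2) together with $\langle C\rangle<1$, a contradiction. For (G3), Lemma C.3(3) gives

$$\langle G\rangle\le\lambda^2/k^2+\lambda^2/k+k^{-m}\le1/4 .$$

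Write $\Sigma=\tau_1+\dots+\tau_m$. Since $G$ grows at most polynomially, we can compute a rational $\epsilon>0$ with $\epsilon e^{-\Sigma}(\frac12-G)^2\le\frac12$ on $[0,\infty)^m$. Apply Lemma B.1 to

$$F=1+\epsilon e^{-\Sigma}\big(\tfrac12-G\big),$$

and pad with zero blocks. The vector $\varphi$ consists of the constant $1$ and exponentially decaying functions. Hence $e^{At}$ is bounded, and $R(\mu)=\langle F^2\rangle^{1/m}$ for every law.

Let $Z=\langle e^{-\boldsymbol\tau_s}\rangle>0$ and $\tilde\mu(d\tau)=Z^{-1}e^{-\tau}\mu(d\tau)$. Then

$$\langle F^2\rangle_\mu=1+\epsilon Z^m\Big\langle1-2G+\epsilon e^{-\Sigma}\big(\tfrac12-G\big)^2\Big\rangle_{\tilde\mu}.$$

If $\mu$ is a point mass or $P$ is strongly unsolvable, (G2) gives $\langle F^2\rangle\le1-\epsilon Z^m/2<1$.

If $P$ is solvable, take $\mu(d\tau)\propto e^\tau\mu_*(d\tau)$, so that $\tilde\mu=\mu_*$. Then (G3) gives $\langle F^2\rangle\ge1+\epsilon Z^m/2>1$, and smoothing preserves the strict inequality. Lemma C.1 completes the proof. ∎

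## Appendix F. Proof of Proposition 4.1 and Theorem 4.2

### F.1. Proposition 4.1

Cauchy–Schwarz gives $m_3\ge(1+v)^2$. Equality holds for a law on $0$ and one positive point, and such laws can be approached by smoothing. With $u=3/(3+v)\in(0,1]$, formula (4.1) yields the sharp bound

$$CV^2\ge\frac13-\frac{8}{27}u^2+\frac{16}{9}\bar b\,u .$$

The right side is concave in $u$, so its infimum is at an endpoint. At $u=1$, which is periodic timing, it equals $1/27+16\bar b/9$. As $u\to0$ it tends to $1/3$. The first value exceeds the second exactly when $\bar b>1/6$. ∎

### F.2. Theorem 4.2

Let $G$ be the kernel of Appendix E, and put

$$G_1=\tau_1\cdots\tau_m\,G .$$

This is a nonnegative kernel of size at most an absolute constant $c_2$.

Realize $G_1$ as in (B.1), but open the loop. That is, reset each $\xi_{a,1}$ to $\varphi_0$ times a scalar input, and regard $\sum_ac_{a,m}^\top\xi_{a,m}$ as the output.

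Connect $h=\lfloor(n-1)/c_2\rfloor$ copies in series. The first has input $1$, and each later copy takes the output of the preceding one. Pad with zero blocks, and let $\hat b^\top\boldsymbol z$ be the last output.

At the first $hm$ events this output is zero. At each later event it is the product of $h$ values of $G_1$, evaluated on consecutive disjoint windows of $m$ intervals. It is therefore nonnegative, with expectation $\langle G_1\rangle^h$. This expectation is finite for laws with finite moments of all orders.

By (4.2), $\overline{\langle\boldsymbol y\rangle}=1$. The mean square deviation $v_s=\langle(\boldsymbol y(\boldsymbol t_s^+)-1)^2\rangle$ eventually satisfies

$$v_s=\langle e^{-2\boldsymbol\tau_s}\rangle v_{s-1}+\langle G_1\rangle^h .$$

Its limit is $\langle G_1\rangle^h/(1-\langle e^{-2\boldsymbol\tau_s}\rangle)$. Averaging over the stationary timer multiplies this by $(1-\langle e^{-2\boldsymbol\tau_s}\rangle)/(2\langle\boldsymbol\tau_s\rangle)$. Hence

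$$CV^2=\frac{\langle G_1\rangle^h}{2\langle\boldsymbol\tau_s\rangle}.$$

If $\mu$ has mean $\pi$, then $\tilde\mu(d\tau)=\tau\mu(d\tau)/\pi$ is a probability distribution, and $\langle G_1\rangle_\mu=\pi^m\langle G\rangle_{\tilde\mu}$. By (G1),

$$CV^2/CV^2_{\rm per}=\langle G\rangle_{\tilde\mu}^{\,h}.$$

If $P$ is strongly unsolvable, (G2) gives case (a).

If $P$ is solvable, place mass $\pi/(kT_j)$ at each $T_j$. These masses sum to at most $1/2$. Place the remaining mass at $0$. This distribution has mean $\pi$ and $\tilde\mu=\mu_*$, so (G3) gives a ratio of at most $4^{-h}$.

Smoothing at fixed mean gives a smooth law with ratio at most $2^{-h}$. For large $n$ we have $h\ge n/(2c_2)$, so case (b) holds with $\kappa'=1/(2c_2)$. Lemma C.1 completes the proof. ∎

## References

[1] M. Soltani and A. Singh, *Moment analysis of linear time-varying dynamical systems with renewal transitions*, arXiv:1804.10187, 2018.

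[2] D. Antunes, J. P. Hespanha and C. Silvestre, *Stability of impulsive systems driven by renewal processes*, American Control Conference, 2009.

[3] D. Antunes, J. P. Hespanha and C. Silvestre, *Stochastic hybrid systems with renewal transitions: moment analysis with application to networked control systems with delays*, SIAM J. Control Optim. 51, 2013.

[4] M. Soltani, C. A. Vargas-Garcia, D. Antunes and A. Singh, *Decomposing variability in protein levels from noisy expression, genome duplication and partitioning errors during cell-divisions*, arXiv:1509.04559, 2015.

[5] C. H. L. Beentjes, R. Perez-Carrasco and R. Grima, *Exact solution of stochastic gene expression models with bursting, cell cycle and replication dynamics*, arXiv:1912.04337, 2019.

[6] S. Lale, O. Teke, B. Hassibi and A. Anandkumar, *Stability and identification of random asynchronous linear time-invariant systems*, arXiv:2012.04160, 2020.

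[7] B. Wu, M. Cubuktepe and U. Topcu, *Switched linear systems meet Markov decision processes: stability guaranteed policy synthesis*, arXiv:1904.11456, 2019.

[8] J. N. Tsitsiklis and V. D. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate*, Math. Control Signals Systems 10, 1997.

[9] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett. 41, 2000.

[10] I. O. Shevchenko, J. Liu and X. Liu, *Uniform stability of continuous-time switched linear systems is undecidable*, arXiv:2612.44214.

[11] J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, *On the decidability of membership in matrix-exponential semigroups*, arXiv:1601.05002.

[12] D. Richardson, *Some undecidable problems involving elementary functions of a real variable*, J. Symbolic Logic 33, 1968.

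[13] A. Shamir, *How to share a secret*, Comm. ACM 22, 1979.

[14] Yu. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, 1993.
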